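# Bounding the Length of Inertial DCA Sequences in Nonconvex Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far an inertial DC algorithm can travel on an indefinite quadratic program under linear constraints (IQP). Suppose that the iterates meet $N$ pseudo-faces of the constraint set and form a set of diameter $R$. We prove that their total variation in every unit direction is at most $(2N)^cR$. The exponent $c$ depends only on one ratio of algorithm parameters, which the user can keep at most 6. No dimension, condition number, error bound or qualification condition is involved. In $\mathbb R^n$, the length of the path is at most $\min\{cNn,(2N)^c\sqrt n\}R$. Two examples show that the factor $\sqrt n$ is optimal and that the factor $N$ is optimal up to logarithms.

## 1. Introduction

*Indefinite quadratic programs under linear constraints* (IQPs) are often solved by the projection and proximal DC algorithms of Pham Dinh et al. [15]. Using the inertial scheme of de Oliveira and Tcheou [6], Cuong, Lim, Thieu and Yen [3] obtained two inertial versions, **InDCA1** and **InDCA2**. When the optimal value is finite, they showed that the steps are square summable. Under a qualification condition on the unbounded pseudo-faces, they also showed that the iterates are bounded and approach one connected component of the KKT point set.

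The boundedness proof in [3] rests on two facts: there are finitely many pseudo-faces, and the normal cone is constant on each of them. Neither fact involves the dimension or the conditioning of the data. This suggests a quantitative question: *does the number of pseudo-faces, by itself, limit how much an inertial sequence can move inside a bounded region?*

In $\mathbb R^n$, finite length can be deduced from error bounds (see [4, 11, 16] for the case without inertia) or from the Kurdyka–Łojasiewicz inequality [8, 14]. The constants then depend on the particular problem. Some uniform bounds are also known. Manselli and Pucci [12] treated steepest descent curves of quasiconvex functions, and Böhm and Daniilidis [2] treated proximal gradient sequences of convex problems. D'Acunto and Kurdyka [5] treated gradient trajectories of polynomials. These general bounds grow at least exponentially with $n$.

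The closest result we know is due to Gupta, Balakrishnan and Ramdas [7]. For gradient descent on an unconstrained convex quadratic function, they found that the worst ratio of the length to the initial distance from the solution set has order $\sqrt n$. Their bounds for the projected and heavy ball methods depend on a linear rate or a condition number.

We give three results.

1. The variation of an inertial sequence in any unit direction is at most its diameter times a polynomial in the number of pseudo-faces it meets (Theorem 4.1). It does not matter how often they are left and re-entered.
2. The $\sqrt n$ law of [7] holds with constraints, negative curvature and inertia all present. There is also a length bound linear in the number of pseudo-faces (Theorem 4.2 and Corollary 4.4).
3. A nearly linear dependence on that number is necessary, so the best constant for $m$ constraints is $2^{\Theta(m)}$ (Example 4.6).

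The first result holds in any Hilbert space, where it makes the series of steps of a bounded sequence unconditionally convergent. This property is known for some *linear* iterations [1]. By comparison, the convergence rates for DC algorithms in Hilbert spaces in [9] assume compactness and a Łojasiewicz-type inequality.

We borrow three ideas from elsewhere. Measuring length through the values of the objective at slow points is the talweg method of [5]. The iteration over scales in Section 3 is modelled on Campanato's approach to regularity. The summation in Section 4 is an almost orthogonality argument in the manner of Cotlar and Stein. All the estimates we need are proved below.

Section 2 contains the setting and the basic estimates. Section 3 shows that the steps are nearly constant on long intervals. The main theorems and two examples are in Section 4.

## 2. Preliminaries and Auxiliary Results

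Let $\mathcal H$ be a real Hilbert space, the principal case being $\mathcal H=\mathbb R^n$. Intervals of indices are sets of consecutive integers. We write $|J|$ for the cardinality of $J$, and $\operatorname{av}_Jg$ for the mean of $g_k$ over $k\in J$.

### 2.1. The problem and the algorithms

Consider the IQP
$$\min\Big\{f(x):=\tfrac12\langle Qx,x\rangle+\langle q,x\rangle\ \Big|\ x\in C\Big\},\qquad C:=\{x\in\mathcal H\mid\langle A_i,x\rangle\ge b_i,\ i=1,\dots,m\},$$
where $Q$ is bounded and self-adjoint and $C\neq\emptyset$. A point $\bar x\in C$ is a *KKT point* if $\langle\nabla f(\bar x),x-\bar x\rangle\ge0$ for all $x\in C$.

For $\alpha\subset\{1,\dots,m\}$, the *pseudo-face* $\mathcal F_\alpha$ consists of the points of $C$ whose set of active constraints is exactly $\alpha$. Put $V_\alpha=\{v\mid\langle A_i,v\rangle=0\ \ \forall i\in\alpha\}$.

Let $Q=Q_1-Q_2$ with $Q_1,Q_2$ self-adjoint. We assume throughout that
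$$\rho\,\mathrm{Id}\preceq Q_1,Q_2\preceq L\,\mathrm{Id},\qquad0\le\gamma<\rho,\qquad L\le\kappa(\rho-\gamma).\tag{1}$$
The *inertial DCA sequence* starting at $x^{-1}=x^0\in C$ is defined by
$$Q_2x^k+\gamma(x^k-x^{k-1})\in Q_1x^{k+1}+q+N_C(x^{k+1})\qquad(k\ge0),\tag{2}$$
where $N_C$ is the normal cone. This is the optimality condition of a strongly convex program, so it determines $x^{k+1}$.

**InDCA1** is the case $Q_1=\eta\,\mathrm{Id}$, and **InDCA2** is the case $Q_2=\eta\,\mathrm{Id}$. For indefinite $Q$, the number $\rho$ of [3] can be used in (1), and the range $\gamma<\rho$ is twice the range $\gamma<\rho/2$ allowed there. For definite $Q$, condition (1) also requires $\gamma<\eta$.

The number $\kappa$ is not a condition number of $Q$. If $Q\ne0$, $\eta=2\|Q\|$ and $\gamma<\rho/2$, with $\rho$ as large as (1) permits, then $\kappa=6$ works for both algorithms.

### 2.2. Basic estimates

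The letter $c$ denotes positive constants that depend only on $\kappa$ and may change from line to line. The same holds for the constants in $O(\cdot)$.

Dividing $Q_1,Q_2,q,\gamma$ by $\rho-\gamma$ does not change (2), so we assume $\rho-\gamma=1$. With $B:=Q_2-\gamma\,\mathrm{Id}$, we then have
$$\gamma\le\kappa,\qquad\|Q\|\le\kappa,\qquad\mathrm{Id}\preceq B\preceq\kappa\,\mathrm{Id},\qquad2B+Q\succeq B+\mathrm{Id}.\tag{3}$$
Put $f_k=f(x^k)$ and $d^k=x^k-x^{k-1}$. For $k\ge1$, put
$$\mu_k=\big(\|d^k\|^2+\|d^{k-1}\|^2\big)^{1/2},\qquad r^k=Q_2d^k-\gamma d^{k-1}=Bd^k+\gamma(d^k-d^{k-1}).$$
Then (2) says that
$$\langle\nabla f(x^k)+r^k,x-x^k\rangle\ge0\qquad\forall x\in C,\ k\ge1.\tag{4}$$

**Lemma 2.1.** *The sequence has the following properties.*

(a) *For $k\ge1$, one has $\|r^k\|\le c\mu_k$, $\ \mu_{k+1}\le c\mu_k$ and $|f_k-f_{k+1}|\le c\mu_k^2$.*

(b) *For $0\le k\le l$,*
$$\sum_{j=k+1}^l\langle(2B+Q)d^j,d^j\rangle\le2(f_k-f_l)+\gamma\|d^k\|^2.$$
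*In particular, $\sum_{j=k}^l\mu_j^2\le2(f_k-f_l)+c\mu_k^2$ when $k\ge1$.*

(c) *If $j,k,l\ge1$ and $x^j,x^k,x^l\in\mathcal F_\alpha$, then*
$$\langle Q(x^l-x^k),v\rangle=\langle r^k-r^l,v\rangle\qquad\forall v\in V_\alpha,\tag{5}$$
$$2(f_k-f_l)=\langle r^k+r^l,x^l-x^k\rangle,\tag{6}$$
$$\langle r^j-r^k,x^l-x^k\rangle=\langle r^l-r^k,x^j-x^k\rangle.\tag{7}$$

(d) *For $y\in\mathcal H$, put $\Psi_k=\frac12\langle B(x^k-y),x^k-y\rangle+\gamma\langle d^k,x^k-y\rangle$. Then*
$$\langle r^k,x^k-y\rangle=\Psi_k-\Psi_{k-1}+O(\mu_k^2)\qquad(k\ge1).$$

*Proof.* Use (4) at $x^{k+1}$ with $x=x^k$, and at $x^k$ with $x=x^{k+1}$. Taylor's formula gives
$$\langle r^{k+1}+\tfrac12Qd^{k+1},d^{k+1}\rangle\le f_k-f_{k+1}\le\langle r^k-\tfrac12Qd^{k+1},d^{k+1}\rangle.$$
The left inequality holds for $k\ge0$ and the right one for $k\ge1$. Together they give $\langle Q_1d^{k+1},d^{k+1}\rangle\le\langle r^k+\gamma d^k,d^{k+1}\rangle$, and (a) follows.

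For (b), sum the left inequality and use $2\langle d^{j-1},d^j\rangle\le\|d^{j-1}\|^2+\|d^j\|^2$. The second assertion follows because $2B+Q\succeq2\,\mathrm{Id}$.

If $x^k\in\mathcal F_\alpha$ and $v\in V_\alpha$, then $x^k\pm tv\in C$ for small $t$. Hence $\nabla f(x^k)+r^k$ is orthogonal to $V_\alpha$, which gives (5). It also gives (6), since $2(f_l-f_k)=\langle\nabla f(x^k)+\nabla f(x^l),x^l-x^k\rangle$. By (5), both sides of (7) equal $-\langle Q(x^j-x^k),x^l-x^k\rangle$.

Finally, expanding shows that the remainder in (d) is $\frac12\langle Bd^k,d^k\rangle-\gamma\langle d^{k-1},d^k\rangle$. ∎

*From now on, $K\ge1$ is fixed, $R$ is the diameter of $\{x^0,\dots,x^K\}$, and $N$ is the number of pseudo-faces met by $x^1,\dots,x^K$.* Thus $N\le2^m$, and $\mu_k\le2R$ for $k\le K$. We may assume $R>0$. We write
$$X\lesssim Y\quad\text{for}\quad X\le(2N)^cY.$$

The pseudo-faces divide $[1,K]$ into $N$ *classes*. For a class $E$ and $\lambda>0$, let $H_E(\lambda)$ be the smallest interval containing $\{k\in E\mid\mu_k\le\lambda\}$. If $H_E(\lambda)=[a,b]$ is nonempty, then Lemma 2.1(b) and (6) yield
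$$\sum_{k\in H_E(\lambda)}\mu_k^2\le\langle r^a+r^b,x^b-x^a\rangle+c\mu_a^2\le c\lambda R.\tag{8}$$

**Lemma 2.2.** (a) *For every $\lambda>0$, at most $cNR/\lambda$ indices $k\in[1,K]$ satisfy $\mu_k>\lambda$. Also, $\sum_{k=1}^K\mu_k^2\le cNR^2$.*

(b) *There is a partition of $[1,K]$ into at most $2N+2$ intervals, called phases, each with a marked endpoint, such that the following holds. Let $\tau(k)$ be one plus the distance from $k$ to the marked endpoint of its phase. Then, for every phase $P$ and every $t\ge1$,*
$$\sum_{k\in P,\ \tau(k)\ge t}\mu_k^2\le\frac{cN^2R^2}{t}.\tag{9}$$

*Proof.* By (8), a class contains at most $cR/\lambda$ indices with $\lambda/2<\mu_k\le\lambda$. Summing over the classes and the levels $2\lambda,4\lambda,\dots$ gives the first part of (a). The second part follows from (8) with $\lambda=2R$.

For (b), let $k_E$ minimize $\mu_k$ on the class $E$. Every nonempty $H_E(\lambda)$ contains $k_E$. Cut $[1,K]$ after each $k_E$, and let $D$ be one of the at most $N+1$ resulting intervals. Each set $H_E(\lambda)\cap D$ is an initial or final segment of $D$. So
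$$D(\lambda):=D\setminus\bigcup_EH_E(\lambda)$$
is an interval, and it shrinks as $\lambda$ grows. Choose $b\in D$ belonging to every nonempty $D(\lambda)$. Split $D$ into $\{k\le b\}$ and $\{k>b\}$, with marked endpoints $b$ and $b+1$.

By (a), we have $|D(\lambda)|<t$ for $\lambda=cNR/t$ with a suitable $c$. An interval containing both $b$ and an index $k\in D$ with $\tau(k)\ge t$ has at least $t$ elements. Hence every such $k$ lies in $\bigcup_EH_E(\lambda)$, and (8) gives (9). ∎

## 3. Regularity of the Steps

We do not bound the number of changes of pseudo-face. We show instead that these changes cannot make the steps oscillate much.

### 3.1. Returns to the same pseudo-faces

Write $\langle u,v\rangle_B=\langle Bu,v\rangle$, with norm $\|\cdot\|_B$. Let $p=\lceil16\kappa^2\rceil$, so that
$$(1+2\kappa/p)^2\le1+\frac1{2\kappa}.\tag{10}$$
For $k\ge1$, define
$$s^k=B^{-1}r^k=d^k+\gamma B^{-1}(d^k-d^{k-1}),\qquad z^k=\frac1p\sum_{i=0}^{p-1}s^{k+i},\qquad e_k=\|z^k\|_B^2.$$
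The averaging serves to damp the inertial term. By Lemma 2.1(a), $e_k\le c\mu_k^2$.

The *type* of $k$ is the ordered list of the pseudo-faces containing $x^k,\dots,x^{k+p-1}$. At most $\nu:=N^p+p$ types occur in $[1,K]$.

**Lemma 3.1.** *There is $c_1=c_1(\kappa)$ such that, if $k<l$ have the same type and $v=(x^l-x^k)/(l-k)$, then*
$$\sum_{j=k+1}^l\Big(e_j+\frac12\|d^j-v\|^2\Big)\le\frac{l-k}2(e_k+e_l)+c_1(\mu_k^2+\mu_l^2).$$

*Proof.* Put $t=l-k$, $\beta=\mu_k+\mu_l$ and $w^j=d^j-v$. All sums over $j$ run through $(k,l]$, so $\sum_jw^j=0$. Lemma 2.1(b) and (6) give
$$2t\|v\|^2\le2\sum_j\|d^j\|^2\le c\beta t\|v\|+c\beta^2,$$
whence $v=O(\beta)$. By Lemma 2.1(a), the vectors $d^j$, $w^j$ and $s^j$ are $O(\beta)$ for $j\in[k,k+p]\cup[l,l+p]$. Therefore
$$\sum_jw^{j+i}=x^{l+i}-x^{k+i}-tv=O(\beta)\qquad(-1\le i<p).\tag{11}$$
Likewise, $f_{k+i}-f_{l+i}=f_k-f_l+O(\beta^2)$ for $0\le i<p$.

Apply (6) to the pairs $(k+i,l+i)$, $0\le i<p$, and take the mean. This gives
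$$2(f_k-f_l)=t\langle z^k+z^l,v\rangle_B+O(\beta^2)\le\frac t2(e_k+e_l)+t\|v\|_B^2+c\beta^2.$$
By (5), $t\langle Qv,v\rangle=\langle r^k-r^l,v\rangle=O(\beta^2)$. So Lemma 2.1(b) and (3) give
$$2(f_k-f_l)\ge2t\|v\|_B^2+\sum_j\big(\|w^j\|_B^2+\|w^j\|^2\big)-c\beta^2.$$
Combining the two estimates, we obtain
$$t\|v\|_B^2+\sum_j\big(\|w^j\|_B^2+\|w^j\|^2\big)\le\frac t2(e_k+e_l)+c\beta^2.\tag{12}$$

Next, observe that
$$z^j-v=\frac1p\sum_{i=0}^{p-1}w^{j+i}+\frac\gamma pB^{-1}(w^{j+p-1}-w^{j-1}).$$
Thus $\sum_j(z^j-v)=O(\beta)$ by (11). Moreover, $\|B^{-1}u\|_B\le\|u\|_B$, and $\sum_j\|w^{j+i}\|_B^2\le\sum_j\|w^j\|_B^2+c\beta^2$ for $-1\le i<p$. Minkowski's inequality, (10) and (3) now yield
$$\begin{aligned}\sum_je_j&\le t\|v\|_B^2+(1+2\kappa/p)^2\sum_j\|w^j\|_B^2+c\beta^2\\&\le t\|v\|_B^2+\sum_j\Big(\|w^j\|_B^2+\frac12\|w^j\|^2\Big)+c\beta^2.\end{aligned}$$
Together with (12), this proves the lemma. ∎

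### 3.2. Approximation by piecewise constant steps

Put $W=4(2\nu+1)^{24}$ and $\vartheta=1-1/(8W)$. Define $\delta\in(0,1)$ by $W^{-12\delta}=\vartheta$. Then $W\lesssim1$ and $1/\delta\le96W\ln W\lesssim1$.

**Lemma 3.2.** *Let an interval $I\subset[1,K]$ be divided into consecutive intervals $I_1,\dots,I_W$ of equal size. Let $g:I\to\mathbb R$ and $\theta\ge0$ satisfy*
$$\operatorname{av}_{(k,l]}g\le\max\{g_k,g_l\}+W\theta\tag{13}$$
*whenever $k,l\in I$ have the same type and $l-k\ge|I|/W$. Put $\omega(J)=\operatorname{av}_Jg-\min_Jg$. Then*
$$\frac1W\sum_{i=1}^W\sqrt{\omega(I_i)}\le\vartheta\sqrt{\omega(I)}+\sqrt\theta.$$

*Proof.* The mean of the numbers $\omega(I_i)$ is at most $\omega(I)$, so the left side is at most $\sqrt{\omega(I)}$. This suffices if $\omega(I)\le24W\theta$.

Otherwise, after shifting $g$ and rescaling $g$ and $\theta$, we may assume that $\min_Ig=0$, $\operatorname{av}_Ig=1$ and $W\theta<1/24$. If some $\omega(I_i)\le1/4$, the identity $2\sqrt t=1+t-(1-\sqrt t)^2$ shows that the left side is at most $\vartheta$. It remains to exclude the case where $\omega(I_i)>1/4$ for all $i$.

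In that case, let $k_i$ minimize $g$ on $I_i$, and let $\pi(t)$ be the number of $i$ with $g_{k_i}<t$. Deleting these $\pi(t)$ intervals leaves at most $\pi(t)+1$ runs of consecutive intervals, on which $g\ge t$.

Suppose that one run contains $2\nu+1$ intervals with $g_{k_i}<t+1/24$. Three of the corresponding indices $k_i$ have the same type. Let $k<l$ be the outer two. At least one third of $(k,l]$ consists of whole intervals $I_i$, and the mean of $g$ on each of these exceeds $t+1/4$. Hence $\operatorname{av}_{(k,l]}g>t+1/12$, contrary to (13).

It follows that $\pi(t+1/24)+1\le(2\nu+1)(\pi(t)+1)$. As $\pi(0)=0$, we get $\pi(1)<W/4$. So the mean of the numbers $g_{k_i}$ exceeds $3/4$. But this mean equals $1-W^{-1}\sum_i\omega(I_i)<3/4$, a contradiction. ∎

**Lemma 3.3.** *For every interval $J\subset[1,K]$ and every real $M\ge1$, there are a partition of $J$ into at most $M$ intervals $I$ and vectors $v_I$ such that*
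$$\sum_I\sum_{k\in I}\|d^k-v_I\|\lesssim M^{-\delta}\Big(|J|\sum_{k\in J}\mu_k^2\Big)^{1/2}.$$

*Proof.* Put $T=|J|$ and $\lambda=(\operatorname{av}_J\mu^2)^{1/2}$. If $M\ge T$, use singletons. Otherwise, choose an integer $\ell\ge0$ with $W^{3\ell}\le M<W^{3\ell+3}$. Since $\vartheta^{\ell/4}\le2M^{-\delta}$, it suffices to obtain an error $\lesssim\lambda T\vartheta^{\ell/4}$. If $\ell=0$ or $\lambda=0$, use one piece with $v_J=0$.

Now let $\ell\ge1$, $\lambda>0$ and $h=W^\ell$, so that $T\ge h^3$. Put $g_k=e_k+2c_1\mu_k^2/h$. If $k,l$ have the same type and $l-k\ge h$, then Lemma 3.1 gives
$$\sum_{j=k+1}^l\Big(g_j+\frac12\|d^j-v\|^2\Big)\le(l-k)\max\{g_k,g_l\}+\frac{2c_1}h\sum_{j=k+1}^l\mu_j^2,\tag{14}$$
where $v=(x^l-x^k)/(l-k)$.

Remove fewer than $h$ indices from the end of $J$ to make its size divisible by $h$. Divide what remains into $W$ equal intervals, divide each of these in the same way, and continue for $\ell$ generations. All these intervals have at least $h^2$ elements. By (14), Lemma 3.2 applies to each interval $I$ of generation less than $\ell$, with $\theta=(2c_1/h)\operatorname{av}_I\mu^2$.

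Let $\Omega_i$ be the mean of $\sqrt{\omega(I)}$ over generation $i$. Then $\Omega_0\le c\lambda$ and $\Omega_{i+1}\le\vartheta\Omega_i+c\lambda h^{-1/2}$. Since $h^{-1/2}\le\vartheta^\ell$, it follows that
$$\Omega_\ell\le c\lambda\vartheta^\ell+cW\lambda h^{-1/2}\lesssim\lambda\vartheta^\ell.$$

Put $\xi=\lambda^2\vartheta^\ell$. In each of the $h$ intervals $I$ of the last generation, call $k$ *low* if $g_k\le\min_Ig+\xi$. The proportion of other indices in $I$ is at most $\min\{1,\omega(I)/\xi\}\le\sqrt{\omega(I)/\xi}$. Hence their total number is $\lesssim T\vartheta^{\ell/2}$.

In each such $I$, take the first low index $k$ and the last low index $l$ of the same type. Repeat from the first low index after $l$. No type is used twice, so the low indices of $I$ are covered by at most $\nu$ disjoint intervals $[k,l]$.

Whenever $l-k\ge h$, make $(k,l]$ a piece of the partition, with the vector $v$ of (14). As $g_j\ge\min_Ig$ on this piece, (14) gives
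$$\frac12\sum_{j=k+1}^l\|d^j-v\|^2\le(l-k)\xi+\frac{2c_1}h\sum_{j=k+1}^l\mu_j^2.$$
By the Cauchy–Schwarz inequality, these pieces contribute a total error of at most $c\lambda T\vartheta^{\ell/2}$.

The uncovered indices of $J$ consist of the removed ones, some that are not low, and at most $\nu h^2$ low ones. As $h^2\le T/h$, their number is $\lesssim T\vartheta^{\ell/2}$. They form at most $\nu h+1$ intervals, to which we assign the vector $0$. By the Cauchy–Schwarz inequality again, their error is $\lesssim\lambda T\vartheta^{\ell/4}$. Altogether there are at most $2\nu h+1\le h^3\le M$ pieces. ∎

## 4. Variation and Length Theorems

The next two theorems hold for every $K$, whether or not $f$ is bounded below on $C$.

**Theorem 4.1.** *Let $\{x^k\}$ satisfy (1) and (2). Suppose that $x^1,\dots,x^K$ meet $N$ pseudo-faces and that $\{x^0,\dots,x^K\}$ has diameter $R$. Then*
$$\sum_{k=1}^K|\langle x^k-x^{k-1},u\rangle|\le(2N)^cR\,\|u\|\qquad\forall u\in\mathcal H,\tag{15}$$
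*where $c$ depends only on $\kappa$. Moreover, with $\tau$ as in Lemma 2.2,*
$$\sum_{k=1}^K\tau(k)\mu_k^2\le(2N)^cR^2.\tag{16}$$

*Proof.* Fix a phase $P$ and put
$$S=\sum_{k\in P}\tau(k)\mu_k^2,\qquad J_i=\{k\in P\mid2^i\le\tau(k)<2^{i+1}\},\qquad\epsilon_i=\Big(2^i\sum_{k\in J_i}\mu_k^2\Big)^{1/2}.$$
Then $\sum_i\epsilon_i^2\le S$ and $\sum_{k\in J_i}\mu_k\le\epsilon_i$.

**Claim 1.** *For every class $E$, one has $\sum_{j,k\in E\cap P}|\langle s^j,s^k\rangle_B|\lesssim S$.*

Fix $i'\le i$ with $\epsilon_i>0$, and put
$$D=\epsilon_{i'}+\dots+\epsilon_i,\qquad M=2^{(i-i')/3},\qquad\Lambda=M2^{-i}\epsilon_i.$$
Any two iterates with indices in $J_{i'}\cup\dots\cup J_i$ are at distance at most $D$. Partition $J_i$ by Lemma 3.3. The errors $\sigma_I=\sum_{k\in I}\|d^k-v_I\|$ satisfy $\sum_I\sigma_I\lesssim\epsilon_iM^{-\delta}$.

Fix $j\in E\cap J_{i'}$. We estimate the sum of $|\langle s^j,s^k\rangle_B|=|\langle r^j,s^k\rangle|$ over $k\in E\cap J_i$. The indices with $\mu_k>\Lambda$ contribute at most
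$$c\mu_j\Lambda^{-1}\sum_{k\in J_i}\mu_k^2=c\mu_j\epsilon_i/M.$$

In a piece $I$, let $a\le b$ be the first and last indices of $E\cap I$ with $\mu_k\le\Lambda$, if there are any. By (7),
$$|\langle r^j,x^b-x^a\rangle|\le|\langle r^a,x^b-x^a\rangle|+|\langle r^b-r^a,x^j-x^a\rangle|\le c\Lambda D.$$
We also have $\|x^b-x^a-(b-a)v_I\|\le\sigma_I$ and $\sum_{k=a+1}^b\|s^k-v_I\|\le c\sigma_I$. Since $\mu_j\le D$, it follows that
$$\sum_{k=a}^b|\langle r^j,s^k\rangle|\le c\mu_j\Lambda+(b-a)|\langle r^j,v_I\rangle|+c\mu_j\sigma_I\le c\Lambda D+c\mu_j\sigma_I.$$

Summing over at most $M$ pieces and at most $2^{i'}$ indices $j$, we get
$$\sum_{j\in E\cap J_{i'}}\ \sum_{k\in E\cap J_i}|\langle s^j,s^k\rangle_B|\lesssim2^{i'}M\Lambda D+\epsilon_{i'}\epsilon_iM^{-\delta}\lesssim D^2M^{-\delta},$$
because $2^{i'}M\Lambda=\epsilon_i/M$. For a fixed difference $t=i-i'$, the numbers $D^2$ add up to at most $(t+1)^2S$. Finally,
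$$\sum_{t\ge0}(t+1)^22^{-\delta t/3}\le c\delta^{-3}\lesssim1.$$
Claim 1 now follows by symmetry in $j$ and $k$.

Expanding the square and using $r^k=Bs^k$, we deduce that
$$\Big\|\sum_{k\in E\cap P}t_kr^k\Big\|\lesssim\sqrt S\qquad\text{whenever }|t_k|\le1.\tag{17}$$

**Claim 2.** *One has $S\lesssim R^2$.*

Let $k_*$ be the endpoint of $P$ where $\tau$ is largest. For $k\in P$, let $\Theta_k$ be the sum of $\mu_j^2$ over the closed interval between $k$ and $k_*$. Then $S=\sum_{k\in P}\Theta_k$. Lemma 2.1(a) and (9) give
$$|f_k-f_{k_*}|\le c\,\Theta_k\lesssim R^2/\tau(k),\qquad|P|\,\mu_{k_*}^2\lesssim R^2.\tag{18}$$
By Lemma 2.1(b), $\Theta_k\le\pm2(f_k-f_{k_*})+c(\mu_k^2+\mu_{k_*}^2)$, with the same sign for all $k\in P$. Using Lemma 2.2(a), we obtain
$$S\lesssim R^2+\Big|\sum_{k\in P}(f_k-f_{k_*})\Big|.\tag{19}$$

Consider a class $E$ with $n_E:=|E\cap P|\ge1$. At least $n_E/2$ indices of $E\cap P$ satisfy $\tau(k)\ge n_E/2$. By Lemma 2.2(a), one of them, say $l$, satisfies $n_E\mu_l\lesssim R$. By (18), it also satisfies $n_E|f_l-f_{k_*}|\lesssim R^2$. With all sums taken over $k\in E\cap P$, identity (6) gives
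$$\begin{aligned}2\sum_k(f_k-f_{k_*})={}&2n_E(f_l-f_{k_*})+\sum_k\langle r^l,x^l-x^k\rangle\\&+\Big\langle\sum_kr^k,\,x^l-x^0\Big\rangle-\sum_k\langle r^k,x^k-x^0\rangle.\end{aligned}$$
In absolute value, the first two terms are $\lesssim R^2$, and the third is $\lesssim R\sqrt S$ by (17). We add the fourth terms over all classes before estimating them. By Lemmas 2.1(d) and 2.2(a),
$$\Big|\sum_{k\in P}\langle r^k,x^k-x^0\rangle\Big|\le cR^2+c\sum_{k\in P}\mu_k^2\lesssim R^2.$$
Thus (19) gives $S\lesssim R^2+R\sqrt S$, which proves Claim 2.

Summing Claim 2 over the phases gives (16). Next, take $t_k=\operatorname{sign}\langle r^k,u\rangle$ in (17) and sum over classes and phases. This gives $\sum_{k=1}^K|\langle r^k,u\rangle|\lesssim R\|u\|$.

Let $U$ be the supremum of the left side of (15) over $\|u\|\le1$, which is finite. Since $d^0=0$ and
$$\langle d^k,u\rangle=\langle r^k+\gamma d^{k-1},Q_2^{-1}u\rangle,$$
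we have $\rho U\le(2N)^cR+\gamma U$. As $\rho-\gamma=1$, this is (15). ∎

Our second theorem concerns the length of the path.

**Theorem 4.2.** *In the setting of Theorem 4.1, let $\mathcal H=\mathbb R^n$. Then*
$$\sum_{k=1}^K\|x^k-x^{k-1}\|\le\min\Big\{cNn,\ \ (2N)^c\sqrt n,\ \ (2N)^c\sqrt{\ln(K+1)}\Big\}\,R.$$

*Proof.* For the second bound, take the expectation of (15) over a standard Gaussian vector $u$. Use $\mathbb E|\langle d^k,u\rangle|=\sqrt{2/\pi}\,\|d^k\|$ and $\mathbb E\|u\|\le\sqrt n$. The third bound follows from (16) and the Cauchy–Schwarz inequality, because $\sum_k1/\tau(k)\le cN\ln(K+1)$.

For the first bound, fix a class $E$ with pseudo-face $\mathcal F_\alpha$. Let $\{u_i\}$ be an orthonormal basis of $V_\alpha$ that diagonalizes the form $\langle Q\cdot,\cdot\rangle$ on $V_\alpha$, with eigenvalues $\chi_i$. By (5),
$$\langle r^k-r^l,u_i\rangle=\chi_i\langle x^l-x^k,u_i\rangle\qquad(k,l\in E).\tag{20}$$
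Put $G_i=\max_{k\in E}|\langle r^k,u_i\rangle|$. For a nonempty $H_E(\lambda)=[a,b]$, put
$$t_i=|\langle r^a+r^b,u_i\rangle|\,|\langle x^b-x^a,u_i\rangle|.$$
Clearly $t_i\le2G_iR$. Also, (20) gives both $G_i\le c\lambda+|\chi_i|R$ and $|\chi_i\langle x^b-x^a,u_i\rangle|\le c\lambda$. Hence $G_i|\langle x^b-x^a,u_i\rangle|\le c\lambda R$, and so $G_it_i\le c\lambda^2R$. The first inequality of (8) now yields
$$\sum_{k\in E,\ \lambda/2<\mu_k\le\lambda}\mu_k\le c\lambda+\frac2\lambda\sum_it_i\le c\lambda+cR\sum_{i:\,G_i>0}\min\Big\{\frac{G_i}\lambda,\frac\lambda{G_i}\Big\}.$$
Summing over $\lambda=2R,R,R/2,\dots$ gives $\sum_{k\in E}\mu_k\le c(1+\dim V_\alpha)R$. It remains to add over the $N$ classes. ∎

Since $N\le2^m$, both theorems pass to the limit $K\to\infty$ for bounded sequences. This covers, for instance, sequences satisfying (1) and the hypotheses of [3, Theorem 4.1].

**Corollary 4.3.** *Let $\{x^k\}$ be a bounded sequence satisfying (1) and (2) in a Hilbert space. Then $\sum_k(x^k-x^{k-1})$ converges unconditionally in norm, and $\bar x=\lim x^k$ is a KKT point. Moreover,*
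$$\sum_kk\,\|x^k-x^{k-1}\|^2<\infty\qquad\text{and}\qquad f(x^k)-f(\bar x)=o(1/k).$$

*Proof.* By (15), every subseries of $\sum_kd^k$ converges weakly. The Orlicz–Pettis theorem says that such a series in a Banach space converges unconditionally in norm (see [13]). Passing to the limit in (4) shows that $\bar x$ is a KKT point.

Let $Z_K$ be the set of marked endpoints for the horizon $K$. These sets have bounded cardinality. So, along a subsequence, their indicator functions converge pointwise to that of a finite set $Z$. For each fixed $k$, we then eventually have $\tau(k)\ge\operatorname{dist}(k,Z\cup\{0\})$.

Fatou's lemma and (16) give $\sum_k\operatorname{dist}(k,Z\cup\{0\})\mu_k^2<\infty$, hence $\sum_kk\mu_k^2<\infty$. By Lemma 2.1(a), $|f_k-f(\bar x)|\le c\sum_{j\ge k}\mu_j^2=o(1/k)$. ∎

For convex problems, the diameter can be replaced by the quantity used in [7].

**Corollary 4.4.** *Assume (1) and (2), with $Q\succeq0$ and a nonempty solution set $\mathcal S$. Then $R\le c\operatorname{dist}(x^0,\mathcal S)$ for every $K$. In particular, in $\mathbb R^n$ the whole path has length at most $2^{c(m+1)}\sqrt n\,\operatorname{dist}(x^0,\mathcal S)$.*

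*Proof.* Take $y\in\mathcal S$ and put $D=\|x^0-y\|$. By (4) and convexity,
$$-\langle r^k,x^k-y\rangle\ge\langle\nabla f(x^k),x^k-y\rangle\ge f_k-f(y)\ge0.$$
For $k=1$ we have $r^1=Q_2d^1$, so $\mu_1\le cD$ and $f_1-f(y)\le cD^2$. Then $\sum_k\mu_k^2\le cD^2$ by Lemma 2.1(b). Summing Lemma 2.1(d) gives
$$\tfrac12\|x^k-y\|^2-cD\|x^k-y\|\le\Psi_k\le cD^2.$$
Thus $\|x^k-y\|\le cD$ for all $k$, and Theorem 4.2 applies. ∎

We close with two examples on sharpness. The first recalls the lower bound of order $\sqrt n$ established in [7].

**Example 4.5.** Let $C=\mathbb R^n$, $q=0$, $Q=\operatorname{diag}(4^{-1},\dots,4^{-n})$, $Q_1=\mathrm{Id}$, $\gamma=0$ and $x^0=(1,\dots,1)$. Then $x_i^k=(1-4^{-i})^k$ decreases by more than $1/5$ between $k=4^i$ and $k=2\cdot4^i$. For $K=2\cdot4^n$, the length is at least $n/5$, while $N=1$ and $R\le\sqrt n$. So the factors $\sqrt n$ and $\sqrt{\ln(K+1)}$ in Theorem 4.2 are of the right order.

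The second example iterates the tent map, in the spirit of the Klee–Minty cube [10].

**Example 4.6.** Fix $n\ge2$. For $i=1,\dots,n-1$, put
$$\varphi_i(x)=2x_i-x_{i+1},\qquad\psi_i(x)=2-2x_i-x_{i+1}.$$
Consider the IQP with $m=2n$ constraints given by
$$f(x)=\sum_{i=1}^{n-1}\varphi_i(x)\psi_i(x)-\varepsilon x_1,\qquad C=\{x\in\mathbb R^n\mid0\le x_1\le1,\ \varphi_i(x)\ge0,\ \psi_i(x)\ge0\ \ \forall i\}.$$
Here $Q=\operatorname{diag}(-8,-6,\dots,-6,2)$. Run **InDCA1** or **InDCA2** from $x^0=0$, with $\eta=16$ and any $\gamma\in[0,\rho/2)$, so that $\kappa=6$ works. Below, $o(1)$ refers to $\varepsilon\downarrow0$ with $n$ fixed, uniformly in $k$.

*The iterates follow a zigzag curve.* Since $f\ge-\varepsilon$ on $C$, Lemma 2.1(b) gives $f_k\le0$ and $\|d^k\|=o(1)$. Let $T(t)=\min\{2t,2-2t\}$. At every iterate,
$$0\le T(x_i)-x_{i+1}=\min\{\varphi_i,\psi_i\}\le\sqrt\varepsilon.$$
Hence $x_i^k=T^{i-1}(x_1^k)+o(1)$. In particular, the sequence is bounded and $R\le\sqrt n+o(1)$.

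*They traverse the whole curve.* Let $x\in C$, and suppose that the component $v_i\ne0$ of a direction $v$ is given. The choice $v_{i+1}=2v_i$ changes $(\varphi_i,\psi_i)$ at the rate $(0,-4v_i)$. The choice $v_{i+1}=-2v_i$ changes it at the rate $(4v_i,0)$. Use the following rule.

- If $v_i>0$, make the first choice when $\psi_i(x)>0$, and the second otherwise.
- If $v_i<0$, make the second choice when $\varphi_i(x)>0$, and the first otherwise.

For small positive steps along $v$, both $\varphi_i$ and $\psi_i$ stay nonnegative and their product does not increase. Starting from $v_1=1$, the rule produces a feasible descent direction at every $x\in C$ with $x_1<1$. So $x_1^k\to1$ by Corollary 4.3.

As the steps are $o(1)$, the first coordinate passes within $o(1)$ of the points $j2^{1-n}$, $j=0,\dots,2^{n-1}$, in this order. At these points $T^{n-1}$ alternates between $0$ and $1$. Therefore
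$$\sum_k|x_n^k-x_n^{k-1}|\ge2^{n-1}-o(1).$$

*They meet at most $3n2^{n-1}$ pseudo-faces.* Call $i$ exceptional at $x^k$, $k\ge1$, if $\varphi_i$ and $\psi_i$ are both positive or both zero there. If both are positive, set $v_1=\dots=v_i=0$ and $v_{i+1}=1$, and continue by the above rule. This direction is feasible, and $\langle\nabla f(x^k),v\rangle\le-\varphi_i-\psi_i$. By (4), $\varphi_i+\psi_i\le\|r^k\|\|v\|=o(1)$.

So for an exceptional $i$ we have $x_i^k=\frac12+o(1)$ and $x_{i+1}^k=1+o(1)$, and all later coordinates are $o(1)$. For small $\varepsilon$, at most one $i$ can thus be exceptional. For every other $i$, exactly one of the two constraints is active. Allowing three possibilities for the constraints on $x_1$, we get
$$N\le3\big(2^{n-1}+2(n-1)2^{n-2}\big)=3n2^{n-1}=:N_0.$$

Consequently, for small $\varepsilon$ and large $K$,
$$\sum_{k=1}^K\|x^k-x^{k-1}\|\ge\sum_{k=1}^K|x_n^k-x_n^{k-1}|\ge2^{n-2}\ge\frac{N_0\,R}{12(\log_2N_0)^{3/2}}.$$
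As $n\le\log_2N_0$, the bound $cNnR$ of Theorem 4.2 is attained up to logarithmic factors. Together with Theorem 4.1, this also shows that, for $\kappa=6$, the best constant in (15) over all IQPs with $m$ constraints is $2^{\Theta(m)}$.

The exponent $c$ given by our proof is large, whereas Example 4.6 only forces it to be at least 1. This leaves a question open: *does (15) hold with $cN$ in place of $(2N)^c$?*
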